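# Polynomially Many Solutions of Scalar Linear Equations Involving Combined Fractional Operators with General Analytic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scalar equation $Dx=q(t)x$ is studied, where $D$ is a combined Caputo operator of order $0<\alpha<1$ and weight $0<\gamma<1$, with a real general analytic kernel and $\beta>0$. Let $N(K)$ be the largest number of linearly independent, absolutely continuous solutions vanishing at both endpoints that can occur when $|q|\le K$. For every such operator there are $\delta,C>0$ with $K^{\delta}\le N(K)\le CK^{2/(3\alpha)}$ for all large $K$. The lower bound is obtained with smooth coefficients. It shows that no fixed number of side conditions determines the trajectories of combined control systems once the Lipschitz constant is unrestricted. The upper bound saves a power over the Weyl-type estimate $CK^{1/\alpha}$. An optimal control example is given.

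## 1. Introduction

Fernandez, Özarslan and Baleanu [1] gathered many fractional operators into one class by letting the kernel contain an analytic function. Malinowska and Torres [2] joined the left and right Caputo derivatives through a convex combination with weight $\gamma$. Ndaïrou and Torres [3] merged the two constructions and considered optimal control of the system $Dx=f(t,x,u)$, $x(a)=x_a$. Their maximum principle rests on a continuity lemma, which attaches a trajectory to each perturbed control and assumes that the Lipschitz constant $K$ of $f$ is small.

For one-sided operators, Volterra theory gives uniqueness for every $K$. Two-sided Caputo equations are naturally posed with data at both endpoints [4,5], like second order equations. A scalar linear second order equation has two independent solutions, however large its coefficients are. One may therefore hope to remove the smallness assumption of [3] at the price of a bounded number of side conditions. We show that this is impossible, and estimate how many conditions are needed.

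Let $N(K)$ be the largest dimension of the space of absolutely continuous solutions of $Dx=qx$, $x(a)=x(b)=0$, over all $|q|\le K$. For $0<\alpha<1$, $0<\gamma<1$ and every real analytic kernel with $\beta>0$, we prove that
$$K^{\delta}\le N(K)\le CK^{2/(3\alpha)}\qquad (K\ge K_0),$$
with positive constants depending on the operator. The exponent $\delta$ is small, and we do not determine the exact rate of growth.

The closest earlier work concerns $\gamma=1/2$ and the Caputo kernel, for which $D$ is a multiple of the fractional Laplacian. Its eigenvalues on an interval are simple [6]. Andrews and Chen [7] added a potential with three wells, found a double eigenvalue in the limiting $3\times3$ matrix, and obtained, for the half-Laplacian, a second eigenfunction with two sign changes. Nonsymmetric two-sided operators are studied in [8]. For the operators considered here, we have found in the literature neither examples of unbounded multiplicity nor an upper bound of smaller order than the estimate $CK^{1/\alpha}$ given by compactness.

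Three known ideas enter the proofs. Producing multiplicities from a finite-dimensional model and a stability argument goes back to Colin de Verdière [9]. Our unique continuation lemma adapts the branch-cut method of García-Ferrero and Rüland [10]. The upper bound is inspired by the complex quasi-momenta of Thomas [11] and the use of subharmonicity by Craig and Simon [12]. The additional device behind the polynomial lower bound is a resonator, built at polynomial cost, that barely scatters incoming fields and whose own field is exponentially small at the other resonators.

Section 2 fixes the setting and quotes some classical tools. Section 3 treats regularity, the Green function, unique continuation and a frequency splitting of $D$. Section 4 contains the lower bound (Theorem 1), its consequences for control (Corollary 2 and Example 1), and the upper bound (Theorem 2). Section 5 lists what remains open.

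## 2. Preliminaries

An affine change of variable preserves the class of operators, so we take $[a,b]=[0,1]$.

**Definition 1** (See [1,3]). Let $0<\alpha<1$, $\beta>0$ and $0<\gamma<1$. Let $\bar A(z)=\sum\bar a_nz^n$ have real coefficients, $\bar a_0\ne0$, and radius of convergence greater than $1$. Put $\omega(t)=t^{-\alpha}\bar A(t^\beta)$. The combined Caputo derivative of $x\in AC[0,1]$ is
$$Dx(t)=\gamma\int_0^t\omega(t-s)x'(s)\,ds-(1-\gamma)\int_t^1\omega(s-t)x'(s)\,ds .$$

This is the operator ${}^A_CD^{\alpha,\beta,\gamma}_{0,1}$ of [3], where $\bar a_0\neq0$ follows from $A_\Gamma\bar A_\Gamma=1$. The state class of [3] carries an additional representation requirement, which we do not impose. Changing the signs of $D$ and $q$, we may assume $\bar a_0>0$. The reflection $t\mapsto1-t$ exchanges $\gamma$ and $1-\gamma$.

**Definition 2.** For real $q\in L^\infty(0,1)$, let $X_q$ be the space of $x\in AC[0,1]$ with $Dx=qx$ a.e. and $x(0)=x(1)=0$. Put $N(K)=\sup\{\dim X_q:\|q\|_\infty\le K\}$.

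Dropping the endpoint conditions adds at most two dimensions.

**Notation.** We set $\nu=1-\alpha$, fix $0<\beta_0<\min(\alpha,\nu,\beta)$, and write $\hat f(\xi)=\int e^{-i\xi t}f(t)\,dt$. The positive constants $c,C$, also when they occur in exponents, depend only on $D$ unless stated otherwise, and may change from line to line. Vectors carry the maximum norm. Polynomials of degree at most $R$ form the space $\mathcal P_R$.

**Lemma 1** (Markov and Jackson inequalities [13]). *On an interval of length $d\le1$, every $P\in\mathcal P_R$ satisfies $\|P'\|_\infty\le2R^2d^{-1}\|P\|_\infty$. For $R\ge2j$, the uniform distance from $f\in C^j$ to $\mathcal P_R$ is at most $(C/R)^j\|f^{(j)}\|_\infty$.*

**Lemma 2** (See [14]). *Let $1<p<\infty$ and $1/p-1<s<1/p$. Multiplication by $1_{(0,\infty)}$ is bounded on the Bessel potential space $H^s_p(\mathbb R)$, and no nonzero element of this space is supported at a point.*

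**Lemma 3** (Boundary values, see [15, Theorem 3.1.11]). *Let $F$ be holomorphic in a rectangle $J\times(0,c)$, with $|F(z)|\le(\operatorname{Im}z)^{-j}$. Then $F(\cdot+i0)$ exists as a distribution, and for $\varphi\in C_c^\infty(J)$ and $0<\tau<c/2$,*
$$|\langle F(\cdot+i\tau)-F(\cdot+i0),\varphi\rangle|\le C_j\tau\|\varphi\|_{C^{j+2}}.$$

We also use the two-constants theorem: if a holomorphic function is bounded by $B$ on a domain, and by $\varepsilon B$ on a boundary arc of harmonic measure $w$ at $z$, then its modulus at $z$ is at most $\varepsilon^wB$.

## 3. Fundamental Properties

Fix $1<T_1<T_2$ with $T_2^\beta$ below the radius of convergence of $\bar A$. Fix an even Gevrey function $\chi_0$, supported in $(-T_2,T_2)$ and equal to $1$ on $[-T_1,T_1]$. Put
$$\kappa(t)=\gamma\,\omega(t)\chi_0(t)\quad(t>0),\qquad\kappa(t)=-(1-\gamma)\,\omega(-t)\chi_0(t)\quad(t<0).$$
If $x$ vanishes at both endpoints and is extended by zero, then $Dx=\kappa*x'$ on $(0,1)$. We thus regard $D$ as the Fourier multiplier with symbol $\psi=i\xi\hat\kappa$. Its transpose $D^*$ is the combined operator with weight $1-\gamma$.

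If $f$ has compact support and $|f|+|tf'|\le|t|^{-a}$ with $0<a<1$, then $|\hat f(\xi)|\le C(1+|\xi|)^{a-1}$. To see this, split the integral at $|t|=1/|\xi|$ and integrate by parts. Apply this bound to $(\partial_tt)^j\kappa$, and again after removing the term $\bar a_0$ from $\bar A$. We obtain
$$|\psi^{(j)}(\xi)|\le(Cj)^{Cj}(1+|\xi|)^{\alpha-j}\qquad(j\ge1),\tag{1}$$
and, for $|\xi|\ge1$, $\psi$ differs by a symbol of order $\alpha-\beta_0$ from
$$\psi_0(\xi)=\bar a_0\Gamma(\nu)\big[\gamma(i\xi)^\alpha+(1-\gamma)(-i\xi)^\alpha\big].$$
Since $1/\psi_0=\overline{\psi_0}/|\psi_0|^2$, the inverse Fourier transform of $1/\psi_0$ is
$$E(t)=c_0\gamma\,t^{-\nu}\quad(t>0),\qquad E(t)=c_0(1-\gamma)|t|^{-\nu}\quad(t<0),$$
with $c_0>0$.

Let $\mathcal H$ be the space of elements of $H^{\alpha/2}(\mathbb R)$ supported in $[0,1]$. Fix $\Lambda\ge1$ with $\operatorname{Re}\psi+\Lambda\ge c(1+|\xi|)^\alpha$. By the Lax–Milgram theorem, $D+\Lambda:\mathcal H\to\mathcal H^*$ has an inverse $G$. It is symmetric when $\gamma=1/2$.

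**Lemma 4** (Weak solutions). *One has $X_q\subset\mathcal H$. Conversely, if $q\in C^\infty[0,1]$ and $x\in\mathcal H$ solves $Dx=qx$ in $(0,1)$, then $x\in X_q$.*

*Proof.* The inclusion follows from $|\hat x(\xi)|\le C_x/(1+|\xi|)$.

For the converse, note that $|\arg\psi_0|<\pi\alpha/2$. Hence $\psi_0=c(i\xi)^{\alpha_+}(-i\xi)^{\alpha_-}$ with $\alpha_\pm>0$ and $\alpha_++\alpha_-=\alpha$. Let $Q_\pm$ have symbol $(1\pm i\xi)^{\alpha_\pm}$. The operators $Q_+^{\pm1}$ preserve support in $[0,\infty)$, and $Q_-^{\pm1}$ preserve support in $(-\infty,0]$. Suppose $x\in H^s_p$, where
$$\max\alpha_\pm-1<s-1/p<\min\alpha_\pm .\tag{2}$$
This holds for $(s,p)=(\alpha/2,2)$.

Let $\chi$ be smooth, equal to $1$ near $(-\infty,0]$ and to $0$ near $[1,\infty)$. On $(0,\infty)$ we have $D(\chi x)=\chi qx+[D,\chi]x$. So $Q_-Q_+(\chi x)$ agrees there with an element of $H_p^{s-\alpha+\beta_0}$. Consequently $Q_+(\chi x)$ agrees on $(0,\infty)$ with an element of $H_p^{s-\alpha_++\beta_0}$, and it vanishes on $(-\infty,0)$.

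Lemma 2, together with the same argument at the other endpoint, gives $x\in H^{s'}_p$ whenever $s'\le s+\beta_0$ and $(s',p)$ satisfies (2). As $x$ has compact support, we may also decrease $p$. Finitely many such moves inside (2) reach $s=1$ with some $p>1$. Thus $x\in W^{1,p}(\mathbb R)$, which proves the claim. ∎

Let $J\subset[\frac14,\frac34]$ be a closed interval of length $d\le\frac14$. A *remote source* for $J$ is a distribution $\lambda$, supported in $[\frac14,\frac34]$ at distance at least $d$ from $J$, such that $|\lambda(\varphi)|\le\|\varphi\|_{C^8[1/4,3/4]}$. Its *field* $y=G^*\lambda$ is defined by $\langle y,\varphi\rangle=\lambda(G\varphi)$. It is supported in $[0,1]$ and solves $(D^*+\Lambda)y=\lambda$ in $(0,1)$. Interior elliptic regularity gives $\|y\|_{H^{-9}}\le C$.

**Lemma 5** (Green function).

(a) *For distinct $t,s\in[\frac18,\frac78]$, the kernel of $G$ satisfies*
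$$|\partial_t^i\partial_s^j(G(t,s)-E(t-s))|\le C_{ij}|t-s|^{\beta_0-\nu-i-j}.$$

(b) *The field of a remote source satisfies $\sup_J|y^{(j)}|\le(Cj/d)^{Cj}$ for $j\ge1$. In particular, its uniform distance on $J$ from $\mathcal P_R$ is at most $e^{-j}$ when $R\ge(Cj/d)^C$.*

*Proof.* Let $G_0$ be the inverse Fourier transform of $1/(\psi+\Lambda)$. The difference $1/(\psi+\Lambda)-1/\psi_0$ is locally integrable and is a symbol of order $-\alpha-\beta_0$ for $|\xi|\ge1$. The standard kernel estimates [16, Chapter VI, §4] give (a) with $G_0(t-s)$ in place of $G(t,s)$.

Take $\chi\in C_c^\infty(0,1)$ equal to $1$ near $[\frac1{16},\frac{15}{16}]$. For $f$ supported in that interval,
$$Gf=\chi\,(G_0*f)+G(D+\Lambda)\big((1-\chi)(G_0*f)\big).$$
By pseudolocality and interior regularity, the last term has a smooth kernel in the interior. This proves (a).

By (1) and Faà di Bruno's formula, the $j$th derivative of $1/(\psi+\Lambda)$ is bounded by $(Cj)^{Cj}(1+|\xi|)^{-\alpha-j}$. Integrating by parts $j+2$ times gives $|G_0^{(j)}(t)|\le(Cj)^{Cj}|t|^{-j-2}$. Now $y$ is the convolution of $G_0(-\,\cdot)$ with $(D^*+\Lambda)y$. The latter is bounded in $H^{-10}$, is supported in a fixed compact set, and vanishes within distance $d$ of $J$. This gives the derivative bound, and Lemma 1 completes the proof. ∎

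**Lemma 6** (Quantitative unique continuation). *There is an integer $s_1$ with the following property. If $0<\tau\le d/100$ and the field of a remote source $\lambda$ satisfies $\sup_J|y|\le\exp(-\tau^{-3})$, then*
$$|\lambda(\varphi)|\le Cd^{-C}\tau\|\varphi\|_{C^{s_1}}\qquad\text{for all }\varphi\in C_c^\infty(0,1).$$

*Proof.* Put $\varepsilon=\exp(-\tau^{-3})$ and let $t_0$ be the midpoint of $J$. Take a cutoff $\chi$ at scale $d$, supported in $J$ and equal to $1$ for $|t-t_0|\le d/4$. Write $(1-\chi)y=y_-+y_+$, with $y_-$ supported to the left of $t_0$ and $y_+$ to the right. Using principal branches, define
$$F(z)=\gamma\langle y_+,\omega'(\cdot-z)\rangle+(1-\gamma)\langle y_-,\omega'(z-\cdot)\rangle .$$
For a fixed small $c_1>0$, this function is holomorphic for $-c_1<\operatorname{Re}z<1+c_1$ and $0<|\operatorname{Im}z|<c_1$. There it is bounded by $Cd^{-C}|\operatorname{Im}z|^{-C}$. It is also holomorphic, and bounded by $Cd^{-C}$, in the disc $|z-t_0|<d/8$.

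On the real diameter of this disc, $F=-(D^*+\Lambda)(\chi y)$. Interpolation with the bound on $y''$ from Lemma 5 gives $|F|\le C\|\chi y\|_{C^1}\le Cd^{-C}\varepsilon^{1/2}$ there. The two-constants theorem in the two half-discs yields $|F|\le Cd^{-C}\varepsilon^c$ for $|z-t_0|\le d/16$.

Apply that theorem again in the two rectangles where $\tau/2<\pm\operatorname{Im}z<c_1$. For $-c_1/2\le t\le1+c_1/2$, the part of the boundary inside the last disc has harmonic measure at least $c\tau d$ at $t\pm i\tau$. Hence
$$|F(t\pm i\tau)|\le C\tau^{-C}\varepsilon^{c\tau d}\le C\tau .$$
By Lemma 3, the jump $F(\cdot+i0)-F(\cdot-i0)$ has size at most $Cd^{-C}\tau$, as a distribution of fixed order on $(-c_1/2,1+c_1/2)$.

To the right of $t_0$, this jump equals $-\gamma(w*y_+)'$, where $w(t)=0$ for $t<0$ and
$$w(t)=\omega(e^{-i\pi}t)-\omega(e^{i\pi}t)=2i\sum_n\bar a_n\sin\big(\pi(\alpha-\beta n)\big)\,t^{\beta n-\alpha}\qquad(t>0).$$
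The first coefficient is nonzero. Termwise integration shows that $t_+^{\alpha-1}*w'$ is a nonzero multiple of the Dirac mass plus a function in $L^1(0,T_1)$. Solving a Volterra equation of the second kind gives $w^\sharp\in L^1(0,T_1)$ such that $w^\sharp*w'$ is the Dirac mass on $(-\infty,T_1)$.

Convolving with $w^\sharp$ shows that $y_+$ has size at most $Cd^{-C}\tau$ as a distribution of fixed order. The same argument applies to $y_-$, and $|\chi y|\le\varepsilon$. Finally, $\lambda(\varphi)=\langle y,(D+\Lambda)\varphi\rangle$. ∎

The next lemma says that, up to an analytic kernel, $D$ is one left Caputo operator on positive frequencies and another on negative frequencies.

**Lemma 7** (Frequency splitting). *Let $\gamma\ge1/2$. There are entire functions $\psi_\pm$ and a function $B$, holomorphic for $|z|<T_1$, such that on $\mathcal H$ the operator $D$ is the sum of the convolution with $B$ and the multiplier $\psi_+1_{\xi>0}+\psi_-1_{\xi<0}$. Moreover, for some $c_2>0$ and $0<\vartheta\le\pi\alpha/2$,*
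$$\psi_\pm(\xi)=c_2e^{\mp i\vartheta}(i\xi)^\alpha+O\big((1+|\xi|)^{\alpha-\beta_0}\big)\qquad(\operatorname{Im}\xi\le0).\tag{3}$$

*Proof.* Put $\kappa_\pm(t)=[\gamma\omega(t)+(1-\gamma)\omega(e^{\pm i\pi}t)]\chi_0(t)$ for $t>0$, and $\kappa_\pm(t)=0$ for $t<0$. Let $\psi_\pm=i\xi\hat\kappa_\pm$. For kernels supported in $t\ge0$, the Fourier estimate preceding (1) holds throughout $\operatorname{Im}\xi\le0$. This gives (3), with $\vartheta=\arg(\gamma+(1-\gamma)e^{i\pi\alpha})$.

The function $\Phi(z)=-(1-\gamma)\omega(-z)$ is holomorphic in the disc $|z|<T_1$ slit along $[0,T_1)$. On $(-T_1,T_1)$ we have $\kappa=\kappa_\mp+\Phi(\cdot\pm i0)$. Thus $\Phi$ has the same jump as
$$\Phi_1(z)=\frac1{2\pi i}\int\frac{\kappa_+(s)-\kappa_-(s)}{s-z}\,ds .$$
Both functions are $O(|z|^{-\alpha})$ at the origin, so $\Phi-\Phi_1$ is holomorphic in the whole disc. Therefore
$$\kappa=\kappa_-+\Phi_1(\cdot+i0)+(\Phi-\Phi_1)\quad\text{on }(-T_1,T_1).$$
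The middle term is the positive-frequency part of $\kappa_+-\kappa_-$. Take $B=(\Phi-\Phi_1)'$. ∎

## 4. Main Results

By reflection, it suffices to prove the bounds on $N(K)$ for $\gamma\ge1/2$. We call $\gamma=1/2$ the *symmetric case* and $\gamma>1/2$ the *asymmetric case*.

### 4.1. Nearly Transparent Resonators

If $g$ is smooth and $Gg\neq0$ on a compact set $S\supset\operatorname{supp}g$, then $x=Gg$ solves $(D+\Lambda)x=(g/Gg)\,x$. The other solutions, of the form $G(fg)$, are governed by the operator
$$\mathcal A_gf(t)=\int G(t,s)g(s)\big(f(t)-f(s)\big)\,ds,\qquad f\in C(S).$$
It annihilates constants. It is multiplication by $Gg$ minus a compact operator, so it has Fredholm index zero. We use the same notation with $E(t-s)$ in place of $G(t,s)$.

**Definition 3.** A *cell of order $r\ge0$* is a real function $v\in C_c^\infty(\mathbb R)$, with support $S_0$, such that:

1. $\int t^iv\,dt=0$ for $i<r$, and $\int t^rv\,dt=r!$;
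2. $E*v$ does not vanish on $S_0$;
3. for the kernel $E$, the map $(f,z)\mapsto\mathcal A_vf+ze$ is a bijection from $(C(S_0)/\mathbb R)\times\mathbb R$ onto $C(S_0)$.

Here $e=1$ in the asymmetric case and $e=v/\int v^2$ in the symmetric case. The map in 3 has index zero, so injectivity suffices.

We now place small copies of a cell along a lattice. Let $0<h\le1$, and let $t_1<\dots<t_n$ have spacing $h$, with $n\le2/h$. The kernel is either $E$, or $G$ with all $t_k\in[\frac14,\frac34]$; we write $G$ for both. Fix a smooth $\phi\ge0$ of integral one, supported in $S_0$. Set
$$S_k=t_k+\eta S_0,\qquad v_k(t)=\eta^{-1-r}v\Big(\frac{t-t_k}\eta\Big),\qquad\phi_k(t)=\eta^{-1}\phi\Big(\frac{t-t_k}\eta\Big),$$
$$g_k=\pm v_k+\theta_k\phi_k,\qquad g=\sum g_k,\qquad S=\bigcup S_k .$$
Here $|\theta_k|\le1/h$, and $\theta_k=0$ if $r=0$. In this subsection constants may depend on the cell, and $\eta\le ch^C$ is sufficiently small.

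Let $e_k=1_{S_k}$ in the asymmetric case and $e_k=g_k/\int g_k^2$ in the symmetric case, and put $e=\sum e_k$.

By Lemma 5(a), after rescaling, $\eta^{\nu+r}\mathcal A_{g_k}$ is close in norm to $\pm\mathcal A_v$. So, for each $F\in C(S_k)$, the equation $\mathcal A_{g_k}f+ze_k=F$ on $S_k$ is solvable. It determines $z=:\pi_k(F)$, it determines $f$ up to a constant, and
$$\operatorname{osc}_{S_k}f\le C\eta^{\nu+r}\|F\|_\infty .\tag{4}$$

In the asymmetric case, $\pi_k(1)=1$ and $|\pi_k(F)|\le C\|F\|_\infty$. In the symmetric case, integration against $g_k$ shows that $\pi_k(F)=\int g_kF$. By Taylor's formula, both $|\pi_k(F)|$ and $|\int g_kF|$ are always bounded by
$$C\min\big(\eta^{-r}\|F\|_\infty,\ h^{-1}\|F\|_{C^r}\big),\tag{5}$$
where the second norm is taken on an interval of length $C\eta$ around $t_k$. On $S_k$, the term $Gg_k$ dominates $Gg$, so $|Gg|\ge c\eta^{-\nu-r}$ on $S$.

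**Lemma 8** (Reduction to the lattice). *Suppose $\mathcal A_gf+ze=F$ on $S$. Let $f_k$ be the value of $f$ at the leftmost point of $S_k$. Put $Z=\max|f_k|+\|F\|_\infty$ and $b_{kl}=\pi_k(Gg_l)$. Then*
$$\|f-f_k\|_{C(S_k)}\le C\eta^{\nu+r}h^{-C}Z,\qquad\Big|\sum_{l\ne k}b_{kl}(f_k-f_l)+z-\pi_k(F)\Big|\le C\eta^\nu h^{-C}Z .$$

*Proof.* On $S_k$ the equation reads
$$\mathcal A_{g_k}f+ze_k=F-\sum_{l\ne k}\Big[(f_k-f_l)Gg_l+(f-f_k)Gg_l-G\big((f-f_l)g_l\big)\Big].\tag{6}$$
Let $Y=\eta^{-r}\max_k\|f-f_k\|_{C(S_k)}$. By (5) and Lemma 5(a), the $C^r$ norms near $t_k$ of $Gg_l$ and $G((f-f_l)g_l)$ are at most $Ch^{-C}$ and $Ch^{-C}Y$, respectively.

Thus (4) gives $Y\le C\eta^\nu h^{-C}(Z+Y)$. Absorbing $Y$ proves the first estimate. For the second, apply $\pi_k$ to (6). Use the first bound in (5) for the middle term in the bracket, and the second bound for the last term. ∎

**Lemma 9** (Existence of cells). *Cells of every order exist.*

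*Proof.* For $r=0$, take a bump $v\ge0$ of integral one. If $f$ is not constant, then $\mathcal A_vf$ is positive at a maximum point of $f$ and negative at a minimum point. Hence $\mathcal A_vf$ is not constant, which gives injectivity in the asymmetric case. In the symmetric case, first integrate against $v$ to get $z=0$.

Given a cell of order $r$, take $t_1=0$, $t_2=1$ and $g=v_2-v_1$. It has the moments required for order $r+1$, and $E*g\ne0$ on its support. As $\eta\to0$, the sum $b_{12}+b_{21}$ has a nonzero limit:

- in the asymmetric case, the limits of $|b_{12}|$ and $|b_{21}|$ are $|E^{(r)}(-1)|$ and $|E^{(r)}(1)|$, which differ;
- in the symmetric case, $b_{12}=b_{21}\to\pm E^{(2r)}(1)\ne0$.

Suppose $\mathcal A_gf+ze=0$, and normalize $f_1=0$. Subtracting the two lattice equations of Lemma 8 gives $|(b_{12}+b_{21})f_2|\le C\eta^\nu|f_2|$. For small $\eta$ this forces $f_2=0$, and then $f=0$ and $z=0$. Since $e_1+e_2$ is a nonzero multiple of the function $e$ that Definition 3 attaches to $g$, this shows that $g$ is a cell. ∎

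From now on we fix a cell of order $8$ and use the Green kernel $G$. We write $\|\cdot\|$ for the $C^8$ norm on an interval, or on a finite union of intervals, and $\|\cdot\|_*$ for the dual norm.

Let $J\subset[\frac14,\frac34]$ have length $d$. Divide it into $n$ intervals of length $h$, with midpoints $t_k$. Put $\rho_\theta=\sum\theta_k\phi_k$ and $g=\sum v_k+\rho_\theta$.

**Lemma 10** (Resonator). *Let $d$ be sufficiently small, and let $\eta$ be a sufficiently large fixed power of $h$. For $|\theta|\le1/h$ and $|\sigma|\le h^C$, there exist $V\in C_c^\infty(J)$, a functional $\ell$ on $C^8(J)$, and a linear map $T$ from $C^8(J)$ to continuous functions supported in $J$, with the following properties.*

(a) *If $a\in\mathbb R$ and $\ell(F)=a\sigma$, then $\mu=ag+TF$ satisfies $\mu=V(G\mu+F)$.*

(b) *One has $\|V\|_\infty\le h^{-C}$ and $\|TF\|_*\le h\|F\|$. Both $T$ and $\ell$ are Lipschitz in $(\theta,\sigma)$, with constant $h^{-C}$.*

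(c) *In the asymmetric case, $\ell(1)=1$ and $\|\ell\|_*\le C$. In the symmetric case, $\ell(F)=n^{-1}\int gF$ and $T$ is symmetric.*

*Proof.* Put $r'=0$ in the asymmetric case and $r'=8$ in the symmetric case, and let $s_0=\nu+8+r'$. Lemma 5(a) and Taylor's formula give $h^{s_0}b_{kl}=B_{kl}+O(h^7)$, where
$$B_{kl}=h^{s_0}\partial_t^{r'}\partial_s^8G(t_k,t_l)=c\,\gamma_{kl}|k-l|^{-s_0}\big(1+O(d^{\beta_0})\big)>0 .$$
Here $\gamma_{kl}=\gamma$ for $l<k$, and $\gamma_{kl}=1-\gamma$ for $l>k$.

We claim that, if $f_1=0$ and $\sum_{l\neq k}B_{kl}(f_k-f_l)+z'=y_k$ for all $k$, then
$$|z'|\le|y|,\qquad\max|f_k|\le Cn^2|y|.\tag{7}$$
The first bound follows by evaluating at a maximum and a minimum of $(f_k)$.

In the symmetric case, $(B_{kl})$ is symmetric, and the second bound follows from
$$\frac cn\max|f_k|^2\le\sum_{k<l}B_{kl}(f_k-f_l)^2=\sum_k(y_k-z')f_k\le2n|y|\max|f_k| .$$

In the asymmetric case, choose $k_0$ with $\gamma\sum_{1\le i<k_0}i^{1-s_0}>(1-\gamma)\sum_{i\ge1}i^{1-s_0}$. Put $w_1=0$ and $w_k=k+A$ for $k\ge2$. For small $d$, we have $\sum_lB_{kl}(w_k-w_l)\ge c$ when $k\ge k_0$. The term $l=1$ gives the same bound for $2\le k<k_0$, if $A$ is a large constant. The discrete maximum principle yields $|f_k|\le C|y|w_k$. This proves (7).

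Now suppose $\mathcal A_gf+ze=F$ and $f_1=0$. Multiply the lattice equations of Lemma 8 by $h^{s_0}$ and apply (7). The errors $O(h^7)$ contribute at most $Ch^6\max|f_k|$ to $|y|$. They are absorbed because $n\le1/h$, as are the errors containing $\eta^\nu$. We obtain
$$|z|+h^{2-s_0}\max|f_k|\le C\big(\max|\pi_k(F)|+\|F\|_\infty\big).\tag{8}$$
Together with Lemma 8, this gives injectivity. The index is zero, so the equation is solvable for every $F\in C(S)$, with $\|f\|_\infty+|z|\le h^{-C}\|F\|_\infty$.

For $F\in C^8(J)$, (5) and (8) give $\max|f_k|\le Ch^5\|F\|$. Using Lemma 8 once more,
$$\|gf\|_*\le\sum_k\Big(|f_k|\,\|g_k\|_*+\|(f-f_k)g_k\|_{L^1}\Big)\le Ch^3\|F\| .$$
In the symmetric case we replace the normalization $f_1=0$ by $\int gef=0$. Since $\int ge=n$ and $ge\ge0$, this subtracts an average of $f$, and the estimates persist.

With these normalizations, define $f$, $\ell$, $T$ and $V$ by
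$$(\mathcal A_g+\sigma e)f+\ell(F)e=F\ \text{ on }S,\qquad TF=gf,\qquad V=\frac g{Gg+\sigma e},$$
with $V=0$ outside $S$. At $\sigma=0$, the inverse of this system has norm at most $h^{-C}$, and its coefficients are $h^{-C}$-Lipschitz in $(\theta,\sigma)$. A Neumann series therefore preserves the bounds for $|\sigma|\le h^C$ and gives the Lipschitz estimates. Also $|V|\le C\eta^{-\alpha}$. This proves (b).

If $\ell(F)=a\sigma$, then $(\mathcal A_g+\sigma e)(a+f)=F$. This says that $(a+f)(Gg+\sigma e)=G\mu+F$ on $S$, which is (a).

In the asymmetric case, (c) follows from (8) and $e=1$. In the symmetric case, integration against $g$ gives the formula for $\ell$. Moreover, for two data $F,F'$,
$$\int F'\,TF=\int gf\,(\mathcal A_g+\sigma e)f',$$
and the right side is symmetric in $f,f'$. ∎

### 4.2. A Polynomial Lower Bound

**Theorem 1** (Polynomially many solutions). *Let $D$ be as in Definition 1. For every sufficiently large $m$, there is a real $q\in C^\infty[0,1]$ with*
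$$\|q\|_\infty\le m^C,\qquad\dim X_q\ge m .$$
*Consequently, there is $\delta>0$ such that $N(K)\ge K^\delta$ for all sufficiently large $K$.*

*Proof.* **Step 1: coupling equations.** Choose intervals $J_1,\dots,J_m\subset[\frac14,\frac34]$ of length $d=1/(4m)$, at mutual distances at least $d$, and let $U$ be their union. Put a resonator on each $J_j$, with parameters $(\theta_j,\sigma_j)\in\mathbb R^n\times\mathbb R$ and a common $h$. From now on, $g_j,V_j,\ell_j,T_j$ denote the objects of Lemma 10 for $J_j$, and $T=\bigoplus T_j$.

Define
$$W\mu(t)=\int_{U\setminus J_j}G(t,s)\mu(s)\,ds\qquad(t\in J_j).$$
By Lemma 5(a), $\|W\mu\|\le m^C\|\mu\|_*$, so $\|WT\|\le m^Ch$. We shall take $h$ to be a large negative power of $m$. Set
$$\widetilde W=(\mathrm{Id}-WT)^{-1}W,\qquad\mu_j=g_j+T\widetilde Wg_j,\qquad\mathsf X_{ij}=\ell_i(\widetilde Wg_j).$$
Then $W\mu_j=\widetilde Wg_j$ and $(\mathrm{Id}-TW)\mu_j=g_j$. In particular, the $\mu_j$ are linearly independent.

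Suppose that the parameters satisfy
$$\mathsf X=\operatorname{diag}(\sigma_1,\dots,\sigma_m).\tag{9}$$
Lemma 10(a), applied on each interval with $F=W\mu_j$, gives $\mu_j=(\sum_iV_i)\,G\mu_j$. By Lemma 4, the functions $G\mu_j$ are then independent elements of $X_q$, where $q=\sum V_i-\Lambda$. It remains to solve (9) with $1/h$ bounded by a power of $m$.

**Step 2: the fields cannot be too small.** Suppose we are given functionals $p_i$ on $C^8(J_i)$, and functions $\varphi_i\in C_c^\infty(0,1)$ vanishing on $U\setminus J_i$, such that
$$\|p_i\|_*\le C,\qquad p_i(\varphi_i)\ge cm^{-2},\qquad\|\varphi_i\|_{C^s}\le C_sm^{2s}\quad(s\ge0).\tag{10}$$
Fix $j$ and numbers $a_i$, $i\ne j$, with $\max|a_i|=1$. Put
$$\lambda(F)=\sum_{i\ne j}a_i\,p_i\big((\mathrm{Id}-WT)^{-1}(1_{U\setminus J_j}F)\big).$$
For a density $\rho$ on $J_j$, we have
$$\sum_{i\neq j}a_i\,p_i(\widetilde W\rho)=\int\rho\,G^*\lambda .\tag{11}$$

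The distribution $\lambda/(Cm)$ is a remote source for $J_j$. If $h\le m^{-C}$ with $C$ large, then $|\lambda(\varphi_i)|\ge cm^{-2}$ for an index with $|a_i|=1$. Lemma 6, with $\tau$ a sufficiently large negative power of $m$, therefore gives
$$\sup_{J_j}|G^*\lambda|\ge\exp(-m^{C_1}).\tag{12}$$
The constant $C_1\ge1$ is independent of $h$ and of the resonator parameters.

**Step 3: silencing the resonators.** Put $M=\exp(m^{C_1+2})$. By Lemma 5(b), we can choose $R=m^{C_2}$ so that the field of every remote source for $J_j$ is within $M^{-20}$ of $\mathcal P_R$ on $J_j$. Take $h$ comparable to $R^{-30}$, enlarging $C_2$ so that Steps 1 and 2 apply. For large $m$, every fixed power $h^{-C}$ is at most $M$.

By Markov's inequality, each $P\in\mathcal P_R$ satisfies $|P|\ge\frac12\|P\|_{C(J_j)}$ on a subinterval of length $d/(4R^2)$. Hence, summing over the cells of $J_j$,
$$\max_k\Big|\int\phi_kP\Big|\ge\tfrac12\|P\|_{C(J_j)},\qquad\sum_k\Big|\int\phi_kP\Big|\ge cnR^{-2}\|P\|_{C(J_j)} .\tag{13}$$
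On the other hand, $|\sum_k\int v_kP|\le Cn(R^2/d)^8\|P\|_{C(J_j)}$.

The Hahn–Banach theorem thus provides $\theta_j^0$, with $|\theta_j^0|\le CR^{18}d^{-8}\le1/(2h)$, such that $g_j^0=\sum_kv_k+\rho_{\theta_j^0}$ annihilates $\mathcal P_R$. Testing against remote sources gives
$$\|Wg_j^0\|\le\|g_j^0\|_{L^1}M^{-20}\le h^{-C}M^{-20}.\tag{14}$$
A superscript $0$ now refers to the parameters $(\theta^0,0)$.

**Step 4: the linearized equations.** In the asymmetric case, put $p_i=\ell_i^0$ and $\xi_i=0\in\mathbb R^n$. Conditions (10) hold with a cutoff $\varphi_i$ equal to $1$ on $J_i$.

In the symmetric case, consider on each $J_j$ the span of $m$ disjointly supported translates of a fixed smooth bump, rescaled to width $d/m$. For $\varphi_j$ in this span, put $\xi_j=(h\varphi_j(t_k))_k$ and $p_j=\rho_{\xi_j}$. Choose $\varphi_1,\dots,\varphi_m$ successively, each with supremum norm one, so that
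$$p_i(\widetilde W^0p_j)=0\qquad(i<j).\tag{15}$$
This is possible because there are at most $m-1$ linear conditions at each stage. Conditions (10) hold, since $p_j(\varphi_j)$ approximates $\int\varphi_j^2\ge cd/m$ with error $O(m^2h)$.

In both cases, combine (11), (12), the approximation by $\mathcal P_R$, and the first inequality in (13). For every $(a_i)$ with $\max|a_i|=1$,
$$\max_k\Big|\sum_{i\ne j}a_i\,p_i(\widetilde W^0\phi_k)\Big|\ge\tfrac14\exp(-m^{C_1}),$$
where $k$ runs over the cells of $J_j$. By duality, the map $b_j\mapsto\big(p_i(\widetilde W^0\rho_{b_j})\big)_{i\ne j}$ on $\mathbb R^n$ has a linear right inverse of norm at most $h^{-C}\exp(m^{C_1})$.

For $b=(b_1,\dots,b_m)$, define
$$(\mathcal Lb)_{ij}=\begin{cases}p_i(\widetilde W^0\rho_{b_j}),&i\ne j,\ \text{asymmetric case},\\[2pt] p_i(\widetilde W^0\rho_{b_j})+p_j(\widetilde W^0\rho_{b_i}),&i<j,\ \text{symmetric case}.\end{cases}$$
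The first system is block diagonal. The second is block triangular, and can be solved for $b_1,b_2,\dots$ in turn. In either case, $\mathcal L$ has a right inverse $\mathcal L^\dagger$ with
$$\|\mathcal L^\dagger\|\le\big(h^{-C}\exp(m^{C_1})\big)^m\le M .$$

**Step 5: an exact solution.** Let $\varepsilon=M^{-8}$, and take
$$\theta_j=\theta_j^0+\varepsilon(\xi_j+b_j),\qquad|b|\le M^{-3},\qquad|\sigma|\le M^{-7}.\tag{16}$$
These parameters are admissible in Lemma 10. They change $\widetilde W$ and $\ell_i$ by at most $h^{-C}M^{-7}$. By (14), $|\mathsf X_{jj}|\le h^{-C}\varepsilon\le M^{-7}$.

In the asymmetric case, $g_j=g_j^0+\varepsilon\rho_{b_j}$, and (14) gives
$$\varepsilon^{-1}\mathsf X_{ij}=(\mathcal Lb)_{ij}+O\big(h^{-C}(M^{-7}+M^{-12})\big)\qquad(i\ne j).$$

In the symmetric case, $\widetilde W$ is symmetric, and so is $\mathsf X_{ij}=n^{-1}\int g_i\widetilde Wg_j$. Insert $g_j=g_j^0+\varepsilon(p_j+\rho_{b_j})$. We need one further estimate:
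$$\Big|\int g_i^0\,\widetilde Wg_j^0\Big|\le h^{-C}M^{-22}.\tag{17}$$
To secure it, choose $C_2$ in Step 3 large enough that the approximation error there is at most $M^{-22}$. Lemma 5(b) permits this, and then (14) gives (17). Using also (15), we get
$$n\varepsilon^{-2}\mathsf X_{ij}=(\mathcal Lb)_{ij}+O\big(h^{-C}M^{-6}\big)\qquad(i<j).$$

In both cases, the off-diagonal equations in (9) therefore take the form $\mathcal Lb+\mathcal E(b,\sigma)=0$. Here $\mathcal E$ is continuous and $|\mathcal E|\le M^{-5}$. The map
$$(b,\sigma)\longmapsto\big(-\mathcal L^\dagger\mathcal E(b,\sigma),\ (\mathsf X_{jj})_j\big)$$
sends the box in (16) into itself. By Brouwer's theorem it has a fixed point, which solves (9). Finally, $\|q\|_\infty\le\Lambda+h^{-C}\le m^C$. ∎

### 4.3. Applications

Take $\gamma=1/2$ and $\bar A\equiv1/\Gamma(1-\alpha)$. On $\mathcal H$, we then have $D=\cos(\pi\alpha/2)(-\Delta)^{\alpha/2}$, and Theorem 1 becomes a spectral statement.

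**Corollary 1** (Fractional Schrödinger operators). *Let $0<\alpha<1$. For every large $m$, there is a smooth real potential $V$ with $\|V\|_\infty\le m^C$ such that $(-\Delta)^{\alpha/2}+V$ on $(0,1)$, with zero exterior condition, has an eigenvalue of multiplicity at least $m$.*

We return to an arbitrary operator as in Definition 1, with $0<\gamma<1$.

**Corollary 2** (Loss of existence and uniqueness). *Let $q$ be given by Theorem 1, and consider*
$$Dx=q(t)x+u,\qquad x(0)=0,\qquad x\in AC[0,1],\quad u\in L^1(0,1).$$

(a) *If a control has a trajectory, then it has an affine space of trajectories of dimension at least $m$, all with the same terminal value.*

(b) *There are $m-1$ linearly independent continuous functions $\lambda$ such that $\int_0^1\lambda u\,dt=0$ for every control that has a trajectory.*

*Proof.* For (a), add elements of $X_q$.

The operator $D-q:\mathcal H\to\mathcal H^*$ has index zero. Hence $D^*\lambda=q\lambda$ has at least $m$ independent solutions in $\mathcal H$. By Lemma 4, they are absolutely continuous and vanish at the endpoints.

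Let $\iota(t)=t$. If $x$ is a trajectory, then $x-x(1)\iota\in\mathcal H$. Testing its equation against $\lambda$ gives
$$\int_0^1\lambda u\,dt=x(1)\int_0^1\lambda\,(D\iota-q\iota)\,dt .$$
The last integral vanishes for $\lambda$ in a subspace of dimension at least $m-1$. ∎

Thus, without a restriction on $K$, an arbitrarily small perturbation of a control may have no trajectory at all. The conclusion of the maximum principle of [3] can then fail as well.

**Example 1.** Take a nonzero $\lambda$ from Corollary 2(b), changing its sign so that it is positive somewhere. Choose a nonzero smooth $\chi\ge0$ supported where $\lambda>0$. Consider
$$\int_0^1\chi u\,dt\longrightarrow\max,\qquad Dx=qx+\chi u^2,\qquad x(0)=0,\qquad u\in L^2(0,1).$$
Every admissible pair satisfies $\int\lambda\chi u^2=0$, and hence $\chi u=0$. So $(x,u)=(0,0)$ is optimal. For any multiplier $p$, the Hamiltonian $H=\chi u+p(qx+\chi u^2)$ has $\partial H/\partial u=\chi\not\equiv0$ along this pair. The optimality condition therefore fails, although the control and the terminal state are free. The example remains valid in every smaller state class containing zero, including that of [3].

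### 4.4. An Upper Bound below the Weyl Order

**Theorem 2** (Power saving). *Let $D$ be as in Definition 1. Then $N(K)\le C(1+K)^{2/(3\alpha)}$ for all $K\ge0$.*

*Proof.* Let $\|q\|_\infty\le K$ and $m=\dim X_q$, and complexify all spaces. We move the junction between the two symbols of Lemma 7 into the lower half-plane.

**Step 1: a holomorphic family.** For $\operatorname{Im}\zeta\le0$, define $D_\zeta$ by the following form on $C_c^\infty(0,1)$, with integration along horizontal rays:
$$\langle D_\zeta x,y\rangle=\frac1{2\pi}\int_{\zeta-\infty}^{\zeta}\psi_-(\xi)\hat x(\xi)\overline{\hat y(\bar\xi)}\,d\xi+\frac1{2\pi}\int_\zeta^{\zeta+\infty}\psi_+(\xi)\hat x(\xi)\overline{\hat y(\bar\xi)}\,d\xi .$$
By Cauchy's theorem and Lemma 7, $D_\zeta=D-B_\zeta$, where $B_\zeta$ is convolution on $(0,1)$ with
$$B(t)+\frac1{2\pi}\int_0^\zeta(\psi_+-\psi_-)(\xi)\,e^{i\xi t}\,d\xi .$$
In particular, $D_\zeta$ extends to $\mathcal H$ and depends holomorphically on $\zeta$.

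Fix $T_0\in(1,T_1)$. The last kernel is holomorphic and bounded by $Ce^{C|\zeta|}$ for $|t|\le T_0$. Its Taylor polynomial of degree less than $j$ defines an operator of rank at most $j$. Hence the singular values on $L^2(0,1)$ satisfy
$$s_{j+1}(B_\zeta)\le Ce^{C|\zeta|}T_0^{-j}.\tag{18}$$

Put $\sigma=-\operatorname{Im}\zeta$. The operator $e^{-\sigma t}D_\zeta e^{\sigma t}$ is the compression to $(0,1)$ of a Fourier multiplier. Its symbol is $\psi_+(\xi-i\sigma)$ for $\xi>\operatorname{Re}\zeta$, and $\psi_-(\xi-i\sigma)$ otherwise. With $\varphi=\arg(i\zeta)\in[-\frac\pi2,\frac\pi2]$, the arguments of the leading terms in (3) lie in
$$[\alpha\varphi-\vartheta,\ \tfrac{\alpha\pi}2-\vartheta]\ \cup\ [\vartheta-\tfrac{\alpha\pi}2,\ \alpha\varphi+\vartheta].$$
The convex hull of this set contains $0$ and has length at most $\alpha\pi<\pi$.

Enlarge $\Lambda$, independently of $\zeta$, to absorb the remainder in (3). After multiplication by a unimodular constant, the symbol plus $\Lambda$ then has real part at least $c(1+|\xi|+\sigma)^\alpha$. So $R_\zeta=(D_\zeta+\Lambda)^{-1}$ exists. Its conjugate $e^{-\sigma t}R_\zeta e^{\sigma t}$ is uniformly bounded from $\mathcal H^*$ to $\mathcal H$, and has norm at most $C(1+\sigma)^{-\alpha}$ on $L^2$. The embedding $\mathcal H\subset L^2$ has singular values $O(j^{-\alpha/2})$.

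Set $n=(K+\Lambda)^{1/\alpha}$, $Y_\zeta=R_\zeta(q+\Lambda)$ and $\widetilde Y_\zeta=e^{-\sigma t}Y_\zeta e^{\sigma t}$. Since $q$ commutes with $e^{\sigma t}$, we conclude that
$$s_j(\widetilde Y_\zeta)\le C\Big(\frac n{j+\sigma}\Big)^\alpha .\tag{19}$$

**Step 2: a determinant.** Fix an integer $p\ge2/\alpha$, and put
$$\mathcal D(\zeta)=\det(\mathrm{Id}-Y_\zeta^p)=\det(\mathrm{Id}-\widetilde Y_\zeta^p).$$
This Fredholm determinant is holomorphic in the lower half-plane and continuous up to the real axis. Using (19) and $s_{p(j-1)+1}(\widetilde Y_\zeta^p)\le s_j(\widetilde Y_\zeta)^p$, we obtain
$$\log|\mathcal D(\zeta)|\le\sum_j\log\big(1+s_j(\widetilde Y_\zeta^p)\big)\le Cn .\tag{20}$$
Let $\zeta_0=-iC_3n$, with $C_3$ large. Then $\widetilde Y_{\zeta_0}^p$ has norm at most $1/2$ and trace norm at most $Cn$. Thus
$$\log|\mathcal D(\zeta_0)|\ge-Cn .\tag{21}$$

**Step 3: smallness near the origin.** We may assume that $m\ge C\log(2n)$ with $C$ large, since otherwise there is nothing to prove. For $x\in X_q$,
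$$(\mathrm{Id}-Y_\zeta)x=R_\zeta(D_\zeta-q)x=-R_\zeta B_\zeta x .$$
Let $\zeta$ be real with $|\zeta|\le c_3m$, where $c_3$ is small. By (18), $\|B_\zeta x\|_{L^2}\le Ce^{-cm}\|x\|_{L^2}$ on a subspace of $X_q$ of dimension at least $m/2$. On this subspace, the norm of
$$\mathrm{Id}-Y_\zeta^p=(\mathrm{Id}+Y_\zeta+\dots+Y_\zeta^{p-1})(\mathrm{Id}-Y_\zeta)$$
is at most $Cn^{\alpha p}e^{-cm}\le e^{-cm/2}$.

The modulus of $\mathcal D(\zeta)$ is the product of the singular values of $\mathrm{Id}-Y_\zeta^p$. At least $m/2$ of them are at most $e^{-cm/2}$. The product of the others is at most $\prod_j(1+s_j(Y_\zeta^p))$. Hence
$$\log|\mathcal D(\zeta)|\le Cn-cm^2\qquad(-c_3m\le\zeta\le c_3m).$$

This segment has harmonic measure at least $c\min(1,m/n)$ at $\zeta_0$. The two-constants theorem, (20) and (21) give
$$m^2\min(1,m/n)\le Cn .$$
Therefore $m\le Cn^{2/3}$, as claimed. ∎

## 5. Conclusions

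For every combined Caputo operator with $0<\alpha<1$, $0<\gamma<1$, $\beta>0$ and a real analytic kernel, the largest number of independent solutions of a scalar linear equation lies between $K^\delta$ and $CK^{2/(3\alpha)}$ for large $K$. The same examples impose polynomially many integral constraints on the controls. Any extension of [3] to large Lipschitz constants must allow for both effects, even for smooth scalar linear systems.

The gap between the two exponents remains open. The case of non-real $\beta$, which [3] also permits, is not covered by these arguments.

## References

1. Fernandez, A.; Özarslan, M.A.; Baleanu, D. On fractional calculus with general analytic kernels. *Appl. Math. Comput.* **2019**, *354*, 248–265.
2. Malinowska, A.B.; Torres, D.F.M. Fractional calculus of variations for a combined Caputo derivative. *Fract. Calc. Appl. Anal.* **2011**, *14*, 523–537.
3. Ndaïrou, F.; Torres, D.F.M. Optimal control problems involving combined fractional operators with general analytic kernels. *Mathematics* **2021**, *9*, 2355.
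4. Hernández-Hernández, M.E.; Kolokoltsov, V.N. On the solution of two-sided fractional ordinary differential equations of Caputo type. *Fract. Calc. Appl. Anal.* **2016**, *19*, 1393–1413.
5. Pellegrino, E.; Pitolli, F.; Sorgentone, C. Analytical and numerical study of nonlinear Riesz–Caputo boundary value problems. arXiv:2605.16102.
6. Kwaśnicki, M. Simplicity of eigenvalues of the fractional Laplace operator in an interval. arXiv:2311.00713.
7. Andrews, B.; Chen, S. Counterexample to the second eigenfunction having one zero for a non-local Schrödinger operator. arXiv:2507.19016.
8. Deng, Q.; Li, Y. Spectral analysis of a family of nonsymmetric fractional elliptic operators. arXiv:2212.11664.
9. Colin de Verdière, Y. Sur une hypothèse de transversalité d'Arnold. *Comment. Math. Helv.* **1988**, *63*, 184–193.
10. García-Ferrero, M.Á.; Rüland, A. On two methods for quantitative unique continuation results for some nonlocal operators. *Commun. Partial Differ. Equ.* **2020**, *45*, 1512–1560.
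11. Thomas, L.E. Time dependent approach to scattering from impurities in a crystal. *Commun. Math. Phys.* **1973**, *33*, 335–343.
12. Craig, W.; Simon, B. Subharmonicity of the Lyaponov index. *Duke Math. J.* **1983**, *50*, 551–560.
13. DeVore, R.A.; Lorentz, G.G. *Constructive Approximation*; Springer: Berlin, 1993.
14. Strichartz, R.S. Multipliers on fractional Sobolev spaces. *J. Math. Mech.* **1967**, *16*, 1031–1060.
15. Hörmander, L. *The Analysis of Linear Partial Differential Operators I*; Springer: Berlin, 1983.
16. Stein, E.M. *Harmonic Analysis*; Princeton University Press: Princeton, 1993.
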